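# Covid19 Reproduction Number: Blockwise Gibbs Samplers with a Convergence Rate Independent of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credibility intervals for the Covid19 reproduction number can be computed by sampling a nonsmooth log-concave posterior distribution, which changes with every country and every day. Can the blocks of a sampler be fixed once, with a convergence rate guaranteed for all counts and all hyperparameters? We answer this question for every density that is a product of log-concave functions of given linear forms. The relevant directions are the circuits, along which a maximal set of these forms stays constant. We prove that the worst-case spectral gap of a random-scan blockwise Gibbs sampler is exactly the smallest probability that its block contains a given circuit. The Kullback-Leibler divergence contracts at the same rate. No smoothness, strong convexity or preconditioning is required. The proof uses optimal transport, for a cost that splits displacements into circuits with almost no cancellation. For a window of $T$ days, the best rate that one-dimensional updates can guarantee over all counts, hyperparameters and serial interval functions is $2/(T(T+1))$ under a first-order prior, and $1/(9\cdot2^{T-3}-T)$ under a second-order prior. The latter remains exponentially small for every fixed serial interval function.

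## I. Introduction

**Context.** Fort, Pascal, Abry and Pustelnik [1] estimate the reproduction number from a posterior distribution that combines the renewal model of [2], sparse outliers and an $L^1$ penalty on second differences. They compare twelve blockwise samplers. A key step is to augment the second difference matrix into an invertible matrix, which provides the coordinates in which moves are proposed. Their experiments show that this choice matters. Since the intervals are recomputed daily for many countries, it is natural to ask whether some system of coordinates, or some family of systems, works for all data.

**Related works.** The closest result is due to Ascolani, Lavenant and Zanella [3]. For a strongly convex smooth potential with condition number $\kappa$, plus separable convex terms, they show that the random-scan Gibbs sampler on $d$ coordinates contracts entropy at rate $1/(\kappa d)$. We borrow their idea of comparing a Gibbs update with a partial transport map. Their maps are triangular in one basis, so the nonsmooth terms must be separable in that basis. For the model of [1] there is no such basis, and the potential is not strongly convex.

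Without smoothness, polynomial bounds are known for hit-and-run and its coordinate version [4], [5]. They depend on the shape of the target and call for a preliminary rounding. Entropy inequalities for arbitrary random blocks extend Shearer's inequality. They are known for spheres, permutations and Gaussian fields, among other models [6], [7].

Circuits and their sign-compatible decompositions go back to Rockafellar [8]. They underlie descent methods for separable convex functions under linear constraints [9], [10], and our estimate of the potential energy follows these works. Gibbs updates along collective directions are classical [11]. On lattice points, Stanley and Windisch [12] prove that heat-bath walks along suitable Markov bases mix rapidly in fixed dimension, for the uniform distribution. We know of no earlier identification of the worst-case rate, or of a matching entropy inequality, for a general matrix.

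**Goals, contributions and outline.** Section II recalls the model and shows that none of the twelve samplers has a rate independent of the data, however its step sizes are tuned. Section III contains the main result, Theorem 4, which gives the exact worst-case rate of every random-scan blockwise Gibbs sampler. It extends the bound of [3] for scalar blocks to arbitrary overlapping linear forms. It also yields a Shearer inequality for independent log-concave variables under any number of linear constraints. Section IV determines the optimal directions for the pandemic model, and Section V gives the resulting guarantees for credibility intervals. Detailed proofs are in the Supplementary material.

**Notations.** $\mathrm{KL}(\mu|\pi)$ is the Kullback-Leibler divergence, and $y_\#\mu$ is the image of $\mu$ under a map $y$. A measure and its density share the same symbol. We write $\mathbf 1$ for the vector of ones and $\succeq$ for the semidefinite order. For a kernel $P$ leaving $\pi$ invariant,
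$$
\mathrm{Gap}(P):=\inf_\varphi\frac{\mathbb E[(\varphi(X')-\varphi(X))^2]}{2\,\mathrm{Var}_\pi\varphi},\qquad X\sim\pi,\quad X'\sim P(X,\cdot),
$$
where $\varphi\in L^2(\pi)$ is nonconstant. When $P$ is reversible, this is its spectral gap.

## II. Covid19 pandemic Bayesian model

### A. Posterior distribution

Let $T\ge3$. The serial interval function is a probability vector $\Phi=(\Phi_1,\dots,\Phi_\tau)$, and the counts are integers $\mathsf Z_t\ge0$, $1-\tau\le t\le T$. We assume that $\Phi^{\mathsf Z}_t:=\sum_u\Phi_u\mathsf Z_{t-u}>0$ for $1\le t\le T$.

The unknowns are the reproduction numbers $\mathsf R\in\mathbb R^T$ and the outliers $\mathsf O\in\mathbb R^T$. Set $\mathcal I_t:=\Phi_t^{\mathsf Z}\mathsf R_t+\mathsf O_t$. The posterior density $\pi_{\mathsf Z}$ is proportional to $e^{-F_{\mathsf Z}}$ on the set where all $\mathsf R_t\ge0$ and all $\mathcal I_t>0$, with
$$
F_{\mathsf Z}:=\sum_{t=1}^T(\mathcal I_t-\mathsf Z_t\ln\mathcal I_t)+\lambda_{\mathsf O}\|\mathsf O\|_1+\lambda\|\Delta_p\mathsf R\|_1,\qquad\lambda,\lambda_{\mathsf O}>0. \tag{1}
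$$

The model of [1] has $p=2$ and $(\Delta_2\mathsf R)_i:=\mathsf R_{i-1}-2\mathsf R_i+\mathsf R_{i+1}$ for $2\le i\le T-1$. Its hyperparameters are $\lambda_{\mathsf O}=0.05$ and $\lambda=0.875\,\sigma_{\mathsf Z}$, where $\sigma_{\mathsf Z}$ is the standard deviation of the counts. We also consider the total variation prior, $p=1$, with $(\Delta_1\mathsf R)_i:=\mathsf R_{i+1}-\mathsf R_i$.

Given $\mathsf R$, the outliers are independent. Integrating them out gives
$$
\bar\pi_{\mathsf Z}(\mathsf R)\propto e^{-\lambda\|\Delta_p\mathsf R\|_1}\prod_{t=1}^TL_t(\mathsf R_t)1_{\mathsf R_t\ge0},\qquad
L_t(r):=\frac{\lambda_{\mathsf O}\Phi^{\mathsf Z}_t}{2}\,\mathbb E\,e^{-\lambda_{\mathsf O}|G_t-\Phi_t^{\mathsf Z}r|}, \tag{2}
$$
where $G_t\sim\mathrm{Gamma}(\mathsf Z_t+1,1)$. Each $L_t$ is a rescaled convolution of a Gamma and a Laplace density, and hence a log-concave probability density on $\mathbb R$.

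### B. Dependence on the population size

The next result concerns an exactly exponential epidemic, with no corrupted count.

**Proposition 1.** *Let $p=2$ and $\mathsf Z_t=N2^{t+\tau}$, with the hyperparameters of [1]. Let $P_N$ be one of the twelve samplers of [1], with step sizes depending arbitrarily on $N$. As $N\to\infty$, the posterior fluctuations of $\mathsf R_1$ have order $N^{-1/2}$, while a stationary step moves $\mathsf R$ by $o_P(N^{-1/2})$. In particular, $\mathrm{Gap}(P_N)\to0$.*

*Proof.* The posterior has width $N^{-1/2}$ along constant vectors, whereas $\Delta_2\mathsf R$ has size $N^{-1}$. A proposal covariance of fixed shape cannot match both scales. See Section VII. ∎

## III. Blockwise Gibbs samplers and circuits

We now consider any probability density $\pi\propto e^{-f-g}$ on $\mathbb R^d$ satisfying the two assumptions below.

### A. Blockwise structure

A *block* is a linear subspace $E\subset\mathbb R^d$. The kernel $P_E$ replaces $x$ by a draw from $\pi$ conditioned on $x+E$. Given a probability distribution $\rho$ on blocks, the sampler is $P_\rho:=\int P_E\,\rho(\mathrm dE)$. Coordinate Gibbs samplers, block Gibbs samplers and hit-and-run are all of this form.

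**A1.** $g(x)=\sum_{k=1}^mg_k(a_k^\top x)$, where each $g_k:\mathbb R\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. The matrix $A$ with nonzero rows $a_k^\top$ has rank $d$.

**A2.** $f\in C^2(\mathbb R^d)$. There exist $\kappa\ge1$ and $Q=\sum_k\omega_ka_ka_k^\top$, with all $\omega_k\ge0$, such that $\nabla^2f\succeq Q/\kappa$. Moreover, for $\rho$-almost every $E$, we have $e^\top\nabla^2f(x)e\le e^\top Qe$ for all $x\in\mathbb R^d$ and $e\in E$.

The choice $f=0$ satisfies A2 with $Q=0$ and $\kappa=1$. Let $\mathcal P(A)$ be the set of probability densities proportional to $e^{-g}$, with $g$ as in A1.

**Example 2.** Let $A_p$ be obtained by stacking $\mathrm{Id}_T$ and $\Delta_p$. By (2), $\bar\pi_{\mathsf Z}\in\mathcal P(A_p)$. The counts, the serial interval function and the hyperparameters affect only the functions $g_k$.

### B. The circuit sampler

A vector $v\ne0$ is a *circuit* of $A$ if the rows of $A$ orthogonal to $v$ have rank $d-1$. Equivalently, every $x$ with $\operatorname{supp}(Ax)\subset\operatorname{supp}(Av)$ is a multiple of $v$. Let $\mathcal C$ contain one representative of each circuit direction, and set
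$$
M:=|\mathcal C|,\qquad\beta(\rho):=\min_{v\in\mathcal C}\rho\{E:v\in E\}.
$$
Among distributions on lines, $\beta(\rho)\le1/M$, with equality only for the following sampler.

> **Algorithm 1: Circuit sampler.** Given $x^n$:
> 1. Draw $v$ uniformly from $\mathcal C$.
> 2. Draw $s\in\mathbb R$ with density proportional to $\pi(x^n+sv)$.
> 3. Set $x^{n+1}=x^n+sv$.

**Remark 3.** If $\bar A$ consists of $d$ independent rows of $A$, the columns of $\bar A^{-1}$ are circuits, and every circuit arises in this way. In Example 2, $\bar A$ is a set of rows of $\Delta_p$, augmented with rows of the identity. Algorithm 1 thus updates one dual coordinate in the sense of [1], but ranges over all these augmentations.

### C. Convergence analysis

**Theorem 4.** *Let $\rho$ be any distribution on blocks.*

1. *Under A1 and A2, every probability measure $\mu$ with $\mathrm{KL}(\mu|\pi)<\infty$ satisfies*
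$$
\int\mathrm{KL}(\mu P_E|\pi)\,\rho(\mathrm dE)\le\Big(1-\frac{\beta(\rho)}\kappa\Big)\mathrm{KL}(\mu|\pi). \tag{3}
$$
*Consequently, $\mathrm{KL}(\mu P_\rho^n|\pi)\le(1-\beta(\rho)/\kappa)^n\,\mathrm{KL}(\mu|\pi)$ and $\mathrm{Gap}(P_\rho)\ge\beta(\rho)/\kappa$.*

2. *For $f=0$, the constant is optimal for every $A$ and every $\rho$:*
$$
\inf_{\pi\in\mathcal P(A)}\mathrm{Gap}(P_\rho)=\beta(\rho).
$$

*Proof.* We transport $\mu$ to $\pi$ and split each displacement into circuits. Keeping only circuits that lie in $E$ gives a competitor for the Gibbs update. The transport cost is chosen to have two effects. First, the pieces almost never cancel in any linear form $a_k$, which controls $g$. Second, the Jacobian determinants of the partial maps are bounded below in terms of principal minors of one positive definite matrix, which controls the entropy. Optimality follows from Lemma 5. The complete argument is in Section VIII. ∎

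**Lemma 5.** *Let $(\pi_n)$ be a tight sequence of densities. Suppose that every weak limit point is carried by a line parallel to $v$ and is not a point mass. The corresponding samplers satisfy $\limsup_n\mathrm{Gap}(P_\rho)\le\rho\{E:v\in E\}$.*

*Proof.* It suffices to consider a weakly convergent subsequence. Choose a bounded Lipschitz $\varphi$ with positive variance under the limit. Let $(X_n,X_n')$ be a stationary step of $P_E$.

Suppose $v\notin E$. The increment $X_n'-X_n$ lies in $E$, and its distance to $\mathbb Rv$ tends to zero in probability. Since $E\cap\mathbb Rv=\{0\}$, the increment itself tends to zero in probability.

If $v\in E$, then $\frac12\mathbb E(\varphi(X_n')-\varphi(X_n))^2$ is an expected conditional variance, so it is at most $\mathrm{Var}_{\pi_n}\varphi$. Integrate over $E$ and use dominated convergence. ∎

A rate uniform over $\mathcal P(A)$ therefore exists if and only if every circuit is covered with positive probability. For instance, Algorithm 1 has rate at least $1/M$ on every full-dimensional polytope $\{Ax\le b\}$, however thin. Theorem 4 also has the following form.

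**Corollary 6.** *Let $\pi_1,\dots,\pi_m$ be log-concave densities on $\mathbb R$, and let $\mathcal W\ne\{0\}$ be a subspace of $\mathbb R^m$. Let $X$ have density proportional to $\prod_k\pi_k(x_k)$ on a translate of $\mathcal W$. For all weights $\rho_B\ge0$, $B\subset\{1,\dots,m\}$, and all $\varphi\ge0$ of finite entropy,*
$$
\Big(\min_C\sum_{B\supset C}\rho_B\Big)\,\mathrm{Ent}\,\varphi(X)\le\sum_B\rho_B\,\mathbb E\,\mathrm{Ent}\big(\varphi(X)\mid X_{B^c}\big).
$$
*Here $\mathrm{Ent}\,Y:=\mathbb E[Y\ln(Y/\mathbb EY)]$, and $C$ ranges over the minimal supports of nonzero vectors of $\mathcal W$.*

*Proof.* Let the columns of $A$ form a basis of $\mathcal W$, and discard zero rows. Associate with $B$ the block of vectors of $\mathcal W$ supported in $B$. Normalize the weights, then apply (3) and the chain rule for entropy. ∎

For $\mathcal W=\mathbb R^m$, this is Shearer's inequality. When only the sum is constrained, $C$ ranges over pairs, and the constant is the one found for spheres and permutations in [6], [7].

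## IV. Sampler assessment for the pandemic model

### A. Circuits of the two priors

Call $i$ a *knot* of $v\in\mathbb R^T$ if $(\Delta_2v)_i\ne0$. The *nodes* of $v$ are its knots together with $1$ and $T$.

**Proposition 7.**

1. *The circuits of $A_1$ are the multiples of indicators of intervals. There are $M_1=T(T+1)/2$ directions.*
2. *A vector $v\ne0$ is a circuit of $A_2$ if and only if the nodes where it is nonzero are consecutive nodes, and $v$ vanishes at an integer between any two successive ones. There are $M_2=9\cdot2^{T-3}-T$ directions.*

*Proof.* See Section IX-A. ∎

### B. Optimal sampler

The posteriors (2) form a small part of $\mathcal P(A_p)$, so one might hope that fewer directions suffice for them. They do not. For the sampler targeting $\bar\pi_{\mathsf Z}$, define
$$
\mathcal G_p(\rho,\Phi):=\inf_{\mathsf Z,\lambda,\lambda_{\mathsf O}}\mathrm{Gap}(P_\rho).
$$

**Theorem 8.**

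1. *For $p\in\{1,2\}$ and every $\rho$, we have $\inf_\Phi\mathcal G_p(\rho,\Phi)=\beta(\rho)$, where $\Phi$ ranges over serial interval functions of any length. This remains true if $\lambda_{\mathsf O}$ is fixed at $0.05$. Among distributions on lines, the best value is $1/M_p$, and only Algorithm 1 attains it.*
2. *For $T\ge14$, every fixed $\Phi$ and every distribution $\rho$ on lines,*
$$
\mathcal G_2(\rho,\Phi)\le2^{-\lfloor(T-14)/4\rfloor}.
$$

*Proof.* The lower bound in 1 follows from Theorem 4. For the upper bounds, we construct counts for which the set of MAP estimates is a segment parallel to a prescribed circuit. We then let the population grow and apply Lemma 5. See Sections IX-B to IX-D. ∎

The upper bounds are not specific to exact Gibbs updates. Up to a factor 2, they hold for any $\pi_{\mathsf Z}$-invariant updates whose $\mathsf R$-increment lies in $E$, however they move $\mathsf O$. Indeed, in the proof of Lemma 5, any stationary step satisfies $\frac12\mathbb E(\varphi(X')-\varphi(X))^2\le2\,\mathrm{Var}\,\varphi$.

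## V. Credibility intervals for $\mathsf R$

**Corollary 9.** *Apply Algorithm 1 to $\bar\pi_{\mathsf Z}$, and set*
$$
K_0:=\sum_{t=1}^T\Big\{\lambda_{\mathsf O}(\mathsf Z_t+1+\Phi_t^{\mathsf Z})+\ln\frac2{\lambda_{\mathsf O}\Phi_t^{\mathsf Z}}+2\lambda\Big\}.
$$

1. *If $\mathsf R^0$ is uniform on $[0,1]^T$, the law of $\mathsf R^n$ is within total variation distance $\varepsilon$ of $\bar\pi_{\mathsf Z}$ once $n\ge M_p\ln(K_0/(2\varepsilon^2))$.*
2. *If the chain is stationary and $q$ is the posterior $\alpha$-quantile of $\mathsf R_t$, then*
$$
\mathbb E\Big(\frac1n\sum_{j=1}^n1_{\mathsf R_t^j\le q}-\alpha\Big)^2\le\frac{2\alpha(1-\alpha)M_p}{n}.
$$

*Proof.* The unnormalized density in (2) has integral at most one. Jensen's inequality applied to each $L_t$ then bounds the initial divergence by $K_0$. Theorem 4 and Pinsker's inequality give 1. The kernel is an average of orthogonal projections, so its autocorrelations at lag $j$ are at most $(1-1/M_p)^j$. Summing them gives 2. ∎

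For the five-week window of [1], $M_1=630$. Under the total variation prior, every 630 updates therefore divide the divergence by at least $e$, whatever the data. These bounds count one-dimensional log-concave draws, which can be made by adaptive rejection sampling [13].

## VI. Conclusions

A random-scan blockwise Gibbs sampler has a rate independent of the convex potentials exactly when its blocks cover all circuits. The least covering probability is its exact worst-case rate, in variance and in entropy. For the reproduction number, quadratically many directions suffice under a first-order prior, while the second-order prior requires exponentially many.

The second statement concerns the worst case and directions fixed in advance. Its proof uses specially chosen counts and hyperparameters. It does not determine the behavior of Algorithm 1 on typical data, and it does not apply to samplers that learn their directions from the data, such as [4].

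---

# Supplementary material

We use the following inequality [14]. If $X$ has density proportional to $e^{-F}$ on $\mathbb R^n$, with $F$ convex, then
$$
\mathbb EF(X)-\inf F\le n. \tag{4}
$$

## VII. Proof of Proposition 1

**Posterior scales.** Set $r_0:=(\sum_u\Phi_u2^{-u})^{-1}$. Then $\mathsf Z_t=r_0\Phi_t^{\mathsf Z}$, and $\lambda$ is a positive multiple of $N$. Every term of (1) is minimal at $(r_0\mathbf 1,0)$. By (4),
$$
\mathsf O=O_P(1),\qquad\Delta_2\mathsf R=O_P(N^{-1}),\qquad\mathcal I_t-\mathsf Z_t=O_P(\sqrt N).
$$
Hence $Y_N:=\sqrt N(\mathsf R_1-r_0)$ is tight. The $\mathsf R$-gradient of the Poisson term, $\Gamma:=(\Phi_t^{\mathsf Z}(1-\mathsf Z_t/\mathcal I_t))_t$, is $O_P(\sqrt N)$.

Translating $\mathsf R$ by $\mathbf 1/\sqrt N$ keeps it in the domain, adds one to $Y_N$, and changes $F_{\mathsf Z}$ by $O_P(1)$. So no subsequence of $Y_N$ converges in probability to a constant.

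**Increments.** In all twelve samplers, the next value $\mathsf R'$ is either $\mathsf R$ or the proposal
$$
\widetilde{\mathsf R}=\mathsf m+\sqrt{2\gamma}\,\bar D^{-1}\xi .
$$
Here $\gamma$ is the step size, $\xi$ is standard Gaussian, and $\bar D$ is a fixed invertible augmentation of $\Delta_2/\sqrt6$.

For the random walks, $\mathsf m=\mathsf R$. For the proximal samplers, $\mathsf m$ results from a gradient step with a fixed preconditioner, followed by soft thresholding of some second differences. Soft thresholding changes a number by at most its modulus. Thus in all cases
$$
\|\mathsf m-\mathsf R\|\le C(\gamma\|\Gamma\|+\|\Delta_2\mathsf R\|).
$$

Along a subsequence where $N\gamma\to0$, this gives $\sqrt N(\widetilde{\mathsf R}-\mathsf R)\to0$ in probability. Along a subsequence where $N\gamma$ is bounded away from zero,
$$
\mathbb P(\mathsf R'\ne\mathsf R)\le\mathbb P(\|\Delta_2\mathsf R'\|>N^{-3/4})+\mathbb P(\|\Delta_2\widetilde{\mathsf R}\|\le N^{-3/4})\to0 .
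$$
The first term tends to zero by stationarity. The second does because, given the current state, $\Delta_2\widetilde{\mathsf R}$ is Gaussian with covariance $12\gamma\,\mathrm{Id}$.

Hence $\sqrt N(\mathsf R'-\mathsf R)\to0$ in probability. Along any subsequence where $Y_N$ converges in law, a bounded Lipschitz function of $Y_N$ with positive limiting variance shows that the gap tends to zero. ∎

## VIII. Detailed proof of Theorem 4

Write $\beta=\beta(\rho)$, and add a constant to $f$ so that $\pi=e^{-F}$ with $F=f+g$. Let $\Pi_E$ be the orthogonal projection onto $E^\perp$. For any measurable map $y$ with $y(x)-x\in E$, the chain rule and data processing give
$$
\mathrm{KL}(\mu P_E|\pi)=\mathrm{KL}(\Pi_{E\#}\mu|\Pi_{E\#}\pi)\le\mathrm{KL}(y_\#\mu|\pi). \tag{5}
$$
Taking $y(x)=x$ proves (3) when $\beta=0$. Assume from now on that $\beta>0$.

The open set $\Omega:=\{x:a_k^\top x\in\operatorname{int}\operatorname{dom}g_k\text{ for all }k\}$ has full $\pi$-measure. Let $\mu,\nu$ have bounded densities and compact supports in $\Omega$, and let $0<\delta<1/\kappa$. Subsections A to D prove
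$$
\int\mathrm{KL}(\mu P_E|\pi)\,\rho(\mathrm dE)\le(1-\beta\delta)\,\mathrm{KL}(\mu|\pi)+\beta\delta\,\mathrm{KL}(\nu|\pi). \tag{6}
$$
Below, $\epsilon>0$ is small, and $C$ denotes constants independent of $\epsilon$ and of $x\in\operatorname{supp}\mu$.

### A. The cost

Normalize the circuits by $\|Av\|_1=1$. Rockafellar's decomposition [8] states that every vector of a subspace of $\mathbb R^m$ is a sum of minimal-support vectors of that subspace, whose nonzero entries have the same signs as its own. Apply it to the range of $A$. Every $w\in\mathbb R^d$ can then be written
$$
w=\sum_{v\in\mathcal C}h_v^0v,\qquad\sum_v|h_v^0|=\|Aw\|_1. \tag{7}
$$
In particular, the circuits span $\mathbb R^d$. Define
$$
\psi(s):=\sqrt{s^2+\epsilon^2}+\epsilon s^2,\qquad c(w):=\min\Big\{\sum_v\psi(h_v):\sum_vh_vv=w\Big\}.
$$
The convex conjugate of $c$ is $c^*(q)=\sum_v\psi^*(v^\top q)$. Since $2\epsilon\le\psi''\le2\epsilon+1/\epsilon$, both $c^*$ and $c$ are smooth, with Hessians bounded above and below by positive multiples of the identity. The unique minimizer in the definition of $c(w)$ is $h_v=(\psi^*)'(v^\top\nabla c(w))$.

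Comparing this minimizer with (7) gives
$$
\sum_k\sum_v|h_va_k^\top v|=\sum_v|h_v|\le\sum_v\psi(h_v^0)\le\|Aw\|_1+\epsilon(M+\|Aw\|_1^2).
$$
Also, $\sum_v|h_va_k^\top v|\ge|a_k^\top w|$ for each $k$. Therefore, for $w$ in a fixed bounded set and every $k$,
$$
\sum_v|h_va_k^\top v|\le|a_k^\top w|+C\epsilon. \tag{8}
$$

### B. The partial transport maps

We use three standard facts.

- *Optimal transport* [15]. There is a continuous $\chi$ such that the maximizer $y(x)$ in
$$
u(x):=\max_{y\in\operatorname{supp}\nu}\{\chi(y)-c(y-x)\}
$$
is almost everywhere unique and satisfies $y_\#\mu=\nu$. Since $\nu$ has a density, $y$ is injective outside a $\mu$-null set.
- *Alexandrov's theorem* [16, Theorem 5.5.4]. At almost every point, a semiconvex function has a second-order expansion, and its symmetric Hessian is the approximate differential of its gradient. This applies to $u$, because $\nabla^2c$ is bounded.
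- *Change of variables* [16, Lemma 5.5.3]. Let $\tilde y$ be injective and approximately differentiable outside a $\mu$-null set. Then $\tilde y_\#\mu$ has a density if and only if $\det\nabla\tilde y\ne0$ $\mu$-almost everywhere. That density equals $\mu(x)/|\det\nabla\tilde y(x)|$ at $\tilde y(x)$.

Set $w(x):=y(x)-x$. Where $u$ is differentiable, $\nabla u=\nabla c(w)$. Thus
$$
w=\sum_vh_vv,\qquad h_v(x):=(\psi^*)'(v^\top\nabla u(x)),\qquad c(w)=\sum_v\psi(h_v).
$$
For $S\subset\mathcal C$, define $w_S:=\sum_{v\in S}h_vv$ and $y_S(x):=x+\delta w_S(x)$.

**Injectivity of $y_S$.** Suppose $y_S(x)=y_S(x')$ at two points of differentiability of $u$. Write $h=h(x)$ and $h'=h(x')$, and set $e_v:=\delta(h_v-h_v')1_{v\in S}$. Then $x'-x=\sum_ve_vv$, so
$$
y(x)-x'=\sum_v(h_v-e_v)v,\qquad y(x')-x=\sum_v(h_v'+e_v)v.
$$
The maximality of $y(x)$ and $y(x')$, followed by the definition of $c$, gives
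$$
\sum_v\{\psi(h_v)+\psi(h_v')\}\le c(y(x)-x')+c(y(x')-x)\le\sum_v\{\psi(h_v-e_v)+\psi(h_v'+e_v)\}.
$$
Since $\psi$ is strictly convex and $0<\delta<1$, this forces $e=0$. Hence $x=x'$.

**Choice of $S$.** Draw $E\sim\rho$. Put each circuit $v\in E$ into $S$ independently, with probability $\beta/\rho\{E':v\in E'\}$. Then $w_S(x)\in E$, and
$$
\mathbb P(v\in S)=\beta\quad\text{for every }v\in\mathcal C. \tag{9}
$$
In the next two subsections, $\mathbb E$ refers to $(E,S)$ only.

### C. The entropy term

Let $H=\nabla^2u(x)$. Let $V$ be the $d\times M$ matrix with columns $\sqrt{(\psi^*)''(v^\top\nabla u(x))}\,v$, so that $\nabla^2c(w(x))=(VV^\top)^{-1}$.

The function $x'\mapsto u(x')+c(y(x)-x')$ is minimal at $x$. Thus $H\succeq-(VV^\top)^{-1}$, and
$$
J:=\mathrm{Id}_M+V^\top HV\succeq\mathrm{Id}_M-V^\top(VV^\top)^{-1}V\succeq0 .
$$
The last inequality holds because the middle matrix is an orthogonal projection.

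Let $V_S$ consist of the columns indexed by $S$, and let $J_S$ be the corresponding principal submatrix of $J$. We have $\nabla y=\mathrm{Id}_d+VV^\top H$ and $\nabla y_S=\mathrm{Id}_d+\delta V_SV_S^\top H$. Sylvester's determinant identity and the weighted arithmetic-geometric mean inequality give
$$
\det\nabla y=\det J,\qquad\det\nabla y_S=\det\big((1-\delta)\mathrm{Id}+\delta J_S\big)\ge(\det J_S)^\delta. \tag{10}
$$
We also have $\det\nabla y_S\ge(1-\delta)^M$. Since $\nu$ has a density, $J$ is positive definite $\mu$-almost everywhere.

Order the circuits, and view $J$ as the Gram matrix of a family of vectors indexed by them. Let $d_v$ be the squared distance of vector $v$ from the span of its predecessors. Then $\det J=\prod_vd_v$. Removing predecessors increases these distances, so $\det J_S\ge\prod_{v\in S}d_v$. By (9) and (10),
$$
\mathbb E\ln\det\nabla y_S\ge\beta\delta\ln\det\nabla y .
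$$

Write $\mathcal H(\mu):=\int\mu\ln\mu$, which is finite for both $\mu$ and $\nu$. The change of variables formula gives
$$
\mathcal H(y_{S\#}\mu)=\mathcal H(\mu)-\int\ln\det\nabla y_S\,\mathrm d\mu,
$$
and the same identity holds for $y$. Hence
$$
\mathbb E\,\mathcal H(y_{S\#}\mu)\le(1-\beta\delta)\mathcal H(\mu)+\beta\delta\,\mathcal H(\nu). \tag{11}
$$

### D. The potential term

Fix $x$ and $k$. Set $t=a_k^\top x$, $b=a_k^\top w$ and $\xi=a_k^\top w_S$.

By (8), the terms $h_va_k^\top v$ whose sign differs from that of $b$ have total modulus at most $C\epsilon$. So $\xi=\vartheta b+e$, with $\vartheta\in[0,1]$ and $|e|\le C\epsilon$. By (9), $\mathbb E\xi=\beta b$. Consequently,
$$
|(\mathbb E\vartheta-\beta)b|\le C\epsilon,\qquad\mathbb E\xi^2\le\beta b^2+C\epsilon. \tag{12}
$$

The points $t$ and $t+b$ lie in a fixed compact subinterval of $\operatorname{int}\operatorname{dom}g_k$. The function $g_k$ is Lipschitz on a neighborhood of this interval. For small $\epsilon$, convexity and (12) give
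$$
\begin{aligned}
\mathbb E\,g_k(t+\delta\xi)&\le g_k(t)+\delta\,(\mathbb E\vartheta)\{g_k(t+b)-g_k(t)\}+C\epsilon\\
&\le(1-\beta\delta)g_k(t)+\beta\delta\,g_k(t+b)+C\epsilon .
\end{aligned}
$$

For $f$, use $w_S\in E$, A2, (12) and $\delta<1/\kappa$:
$$
\begin{aligned}
\mathbb E\,f(x+\delta w_S)&\le f(x)+\beta\delta\Big\{\nabla f(x)^\top w+\frac\delta2w^\top Qw\Big\}+C\epsilon\\
&\le(1-\beta\delta)f(x)+\beta\delta\,f(x+w)+C\epsilon .
\end{aligned}
$$

Sum these inequalities, integrate against $\mu$, and add (11). This yields
$$
\mathbb E\,\mathrm{KL}(y_{S\#}\mu|\pi)\le(1-\beta\delta)\mathrm{KL}(\mu|\pi)+\beta\delta\,\mathrm{KL}(\nu|\pi)+C\epsilon .
$$
Applying (5) and letting $\epsilon\to0$ proves (6).

### E. Conclusion

Now let $\mu$ be any probability measure with $\mathrm{KL}(\mu|\pi)<\infty$. Take compact sets $\Omega_n\uparrow\Omega$. Let $\nu_n$ be $\pi$ conditioned on $\Omega_n$, and let $\mu_n$ be $\mu$ conditioned on $\{x\in\Omega_n:\mu(x)\le n\}$.

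Then $\mathrm{KL}(\nu_n|\pi)\to0$ and $\mu_n\to\mu$ in total variation. Dominated convergence gives $\mathrm{KL}(\mu_n|\pi)\to\mathrm{KL}(\mu|\pi)$. The middle expression in (5) is lower semicontinuous in $\mu$. Apply (6) to $(\mu_n,\nu_n)$, use Fatou's lemma, and let $\delta\uparrow1/\kappa$. This proves (3). The bound after $n$ steps follows from the convexity of the divergence.

For a bounded centered $\varphi$, apply (3) to $(1+\eta\varphi)\pi$ and let $\eta\to0$. Since each $P_E$ is an orthogonal projection in $L^2(\pi)$,
$$
\langle\varphi,P_\rho\varphi\rangle=\int\|P_E\varphi\|^2\,\rho(\mathrm dE)\le(1-\beta/\kappa)\|\varphi\|^2 .
$$
By density, $\mathrm{Gap}(P_\rho)\ge\beta/\kappa$.

Finally, for any value of $\beta$, choose a circuit $v$ attaining the minimum in its definition. Set $g_k(s)=ns^2$ if $a_k^\top v=0$, and $g_k(s)=s^2$ otherwise. As $n\to\infty$, these Gaussian distributions converge to a nondegenerate Gaussian distribution on $\mathbb Rv$. Lemma 5 proves statement 2. ∎

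## IX. Proofs of Section IV

### A. Proof of Proposition 7

Let $v$ be a circuit of $A_1$. Let $x$ be the indicator of a maximal interval on which $v$ is constant and nonzero. Then $\operatorname{supp}(A_1x)\subset\operatorname{supp}(A_1v)$, so $v$ is a multiple of $x$. Conversely, a vector that vanishes outside an interval and is constant on it is a multiple of its indicator. This proves 1.

For $A_2$, a vector $x$ whose knots are among those of $v$ is freely determined by its values at the nodes of $v$. Requiring $x$ to vanish wherever $v$ does has exactly two effects:

- It sets $x$ to zero at the nodes where $v$ vanishes.
- It fixes the ratio of the values at two adjacent nodes where $v$ is nonzero, if $v$ has an integer zero between them.

The resulting space is one-dimensional exactly under the stated condition.

A circuit direction is therefore specified by its nonzero nodes and the zeros between them,
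$$
n_1<\zeta_1<n_2<\dots<\zeta_{q-1}<n_q,
$$
together with a preceding node $\zeta_0<n_1$ if $n_1>1$, and a following node $\zeta_q>n_q$ if $n_q<T$. Every such list defines a different circuit direction. The lists are counted as subsets of $\{1,\dots,T\}$:

| Case | Subsets | Number |
|---|---|---|
| $n_1=1,\ n_q=T$ | odd size, containing $1$ and $T$ | $2^{T-3}$ |
| $n_1=1,\ n_q<T$ | even size, containing $1$ | $2^{T-2}$ |
| $n_1>1,\ n_q=T$ | even size, containing $T$ | $2^{T-2}$ |
| $n_1>1,\ n_q<T$ | odd size, at least $3$ | $2^{T-1}-T$ |

The total is $9\cdot2^{T-3}-T$. ∎

### B. Posteriors that concentrate along a circuit

Let $(z_t)_{1-\tau\le t\le T}$ be positive rational numbers, and set $\phi_t:=\sum_u\Phi_uz_{t-u}$.

**Lemma 10.** *Let $v$ be a circuit of $A_p$. Let $0<\lambda_{\mathsf O}<1$, $\Lambda>0$, $U\in\mathbb R^{T-p}$ and $\mathsf R^*\in(0,\infty)^T$. Set*
$$
s_t:=\frac{(\Delta_p^\top U)_t}{\phi_t},\qquad\iota_t^*:=\frac{z_t}{1+\lambda_{\mathsf O}s_t},\qquad o_t^*:=\iota_t^*-\phi_t\mathsf R_t^*.
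$$
*Assume the following.*

*(a) If $v_t=0$, then $|s_t|<1$ and $o_t^*=0$. Otherwise, $|s_t|=1$ and $s_to_t^*>0$.*

*(b) If $(\Delta_pv)_i=0$, then $|U_i|<\Lambda$ and $(\Delta_p\mathsf R^*)_i=0$. Otherwise, $|U_i|=\Lambda$ and $U_i(\Delta_p\mathsf R^*)_i>0$.*

*Take $\mathsf Z=Nz$ and $\lambda=N\lambda_{\mathsf O}\Lambda$, where $N\to\infty$ through common denominators of $z$. Then the distributions $\bar\pi_{\mathsf Z}$ satisfy the hypotheses of Lemma 5 for $v$.*

*Proof.* Set $\iota=\mathcal I/N$ and $o_t=\iota_t-\phi_t\mathsf R_t$. We have $s^\top o+U^\top\Delta_p\mathsf R=s^\top\iota$. Hence the density of $(\mathsf R,\iota)$ is proportional to $e^{-NF}$, where
$$
\begin{aligned}
F={}&\sum_t\{(1+\lambda_{\mathsf O}s_t)\iota_t-z_t\ln\iota_t\}+\lambda_{\mathsf O}\sum_t\{|o_t|-s_to_t\}\\
&+\lambda_{\mathsf O}\sum_i\{\Lambda|(\Delta_p\mathsf R)_i|-U_i(\Delta_p\mathsf R)_i\}.
\end{aligned}
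$$
Every term is minimal at $(\mathsf R^*,\iota^*)$. Any other minimizer therefore has $\iota=\iota^*$ and $\operatorname{supp}A_p(\mathsf R-\mathsf R^*)\subset\operatorname{supp}A_pv$. It lies on the line $(\mathsf R^*,\iota^*)+\mathbb R(v,0)$.

The function $F$ has compact level sets, and $\mathbb EF-\min F\le2T/N$ by (4). This proves tightness and concentration on that line.

By the strict sign conditions, $F$ is locally constant in the direction $(v,0)$ near $(\mathsf R^*,\iota^*)$. On every sufficiently close parallel line, $F$ is thus constant on a segment of a fixed length $\ell_0>0$. By convexity, it attains its minimum over that line there. The conditional density on the line is consequently at most $1/\ell_0$, for every $N$. Hence no limit point has an atom. ∎

### C. Proof of Theorem 8, statement 1

Fix any circuit $v$ of $A_p$, and let $\lambda_{\mathsf O}=1/20$. Take $\tau=T$ and $\Phi_T=1$. Then $\phi_t=z_{t-T}$ can be prescribed through the initial counts.

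Set $\Lambda=2$. Let $U_i=2(-1)^i$ if $(\Delta_pv)_i\ne0$, and $U_i=(-1)^i$ otherwise. Because the signs alternate, every $(\Delta_p^\top U)_t$ is a nonzero integer. Let $\phi_t$ be its modulus if $v_t\ne0$, and twice its modulus otherwise.

Choose an integer vector $\mathsf R^*$, with all entries at least 2, such that $(\Delta_p\mathsf R^*)_i=U_i1_{(\Delta_pv)_i\ne0}$. For $1\le t\le T$, set
$$
z_t:=(1+\lambda_{\mathsf O}s_t)\,(\phi_t\mathsf R_t^*+s_t1_{v_t\ne0}).
$$
These numbers are positive and rational, and (a) and (b) hold. Lemmas 10 and 5 bound the infimum of the gap by $\rho\{E:v\in E\}$. Minimizing over $v$ concludes the proof. ∎

### D. Proof of Theorem 8, statement 2

Now $\Phi$ is fixed, so $\phi$ cannot be prescribed freely. We first treat $\phi=\mathbf 1$ and then perturb.

**A family of certificates.** Choose $\ell_1=3$ and $\ell_2,\dots,\ell_n\in\{3,4\}$, with $\sum_j\ell_j=T-5$. Define $(3U_1,\dots,3U_T)$ by starting with a single $0$ and the sign $\sigma=1$. For $j=1,\dots,n$:

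- If $\ell_j=3$, append $\sigma(2,1,0)$.
- If $\ell_j=4$, append $\sigma(2,1,-1,0)$ and then change the sign of $\sigma$.

Finish with $\sigma(2,1,2,0)$. Since $U_1=U_T=0$, we regard $U$ as a vector indexed by $\{2,\dots,T-1\}$. With $U_0=U_{T+1}=0$, set
$$
s_t^0:=(\Delta_2^\top U)_t=U_{t-1}-2U_t+U_{t+1}.
$$
Then $3s_1^0=2$. On the three kinds of appended words, $3s^0$ equals respectively
$$
\sigma(-3,0,3),\qquad\sigma(-3,-1,3,-3),\qquad\sigma(-3,2,-3,2).
$$
Let $\mathcal K:=\{i:|U_i|=2/3\}$ and $\mathcal N:=\{1\}\cup(\mathcal K+1)$. We have $|s^0|<1$ on $\mathcal N$, $|s^0|=1$ off $\mathcal N$, and $|U|<2/3$ off $\mathcal K$.

The sets $\mathcal N$ and $\mathcal K$ interlace. By Proposition 7, there is a circuit $v$ with zero set $\mathcal N$, knot set $\mathcal K$ and $v_2=1$. If $k$ and $k+\ell$ are successive knots, then $v_{k+\ell}=-(\ell-1)v_k$. So $v$ is integer-valued, and $v_{T-1}$ is even because $\ell_1=3$. Thus $\sum_i(\Delta_2v)_i=-v_{T-1}-1$ is odd. Changing signs preserves parity, so
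$$
\sum_{i\in\mathcal K}\operatorname{sign}(U_i)(\Delta_2v)_i\ne0. \tag{13}
$$

**Perturbation of the certificate.** Consider the following $T-1$ linear equations in the $T-1$ unknowns $(U',\Lambda)$:
$$
(\Delta_2^\top U')_t=s_t^0\phi_t\quad(t\notin\mathcal N),\qquad U_i'-\operatorname{sign}(U_i)\Lambda=0\quad(i\in\mathcal K). \tag{14}
$$
Suppose a linear combination of the left-hand sides vanishes. Call its coefficients $x_t$ and $y_i$, and extend them by zero. Then $\Delta_2x=-y$ and $\sum_i\operatorname{sign}(U_i)y_i=0$. The first relation forces $x\in\mathbb Rv$. The second, with (13), gives $x=0$ and $y=0$.

So (14) has a unique solution, which is continuous in $\phi$ and equals $(U,2/3)$ at $\phi=\mathbf 1$. For $\phi$ near $\mathbf 1$, it satisfies all the conditions that (a) and (b) impose on $s$, $U$ and $\Lambda$.

**Choice of the counts.** Choose $r$ with $(\Delta_2r)_i=\operatorname{sign}(U_i)1_{i\in\mathcal K}$, and set $\mathsf R^\circ:=\mathbf 1+\eta r$. Let $z_t=1$ for $t\le0$, and define recursively
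$$
z_t:=\phi_t\,(\mathsf R_t^\circ+\eta s_t^01_{t\notin\mathcal N}),\qquad1\le t\le T .
$$
As $\eta\to0$, all $z_t$ and $\phi_t$ tend to one. Fix $\eta>0$ small enough that $z$ and $\mathsf R^\circ$ are positive and the preceding paragraph applies. With the solution of (14), conditions (a) and (b) then hold for $\mathsf R^*=\mathsf R^\circ$ and the limiting value $\lambda_{\mathsf O}=0$.

Now replace $z$ by a nearby rational vector, take $\lambda_{\mathsf O}>0$ small, and solve (14) again. The equalities required of $\mathsf R^*$ are
$$
\mathsf R_t^*=\iota_t^*/\phi_t\quad(t\in\mathcal N),\qquad(\Delta_2\mathsf R^*)_i=0\quad(i\notin\mathcal K).
$$
These $T-1$ equations have a homogeneous part with kernel $\mathbb Rv$, so they are independent. They therefore have a solution close to $\mathsf R^\circ$. All strict inequalities persist. Lemmas 10 and 5 give
$$
\mathcal G_2(\rho,\Phi)\le\rho(\{\mathbb Rv\}). \tag{15}
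$$

**Counting.** Let $c_j$ be the number of ordered decompositions of $j$ into parts 3 and 4. We have $c_6,\dots,c_9\ge1$ and $c_j=c_{j-3}+c_{j-4}$. By induction, $c_j\ge2^{\lfloor(j-6)/4\rfloor}$ for $j\ge6$.

Different choices of $(\ell_2,\dots,\ell_n)$ give different knot sets, so (15) holds for $c_{T-8}$ distinct lines. One of them has $\rho$-probability at most $1/c_{T-8}\le2^{-\lfloor(T-14)/4\rfloor}$. ∎

## References

[1] G. Fort, B. Pascal, P. Abry and N. Pustelnik, "Covid19 reproduction number: Credibility intervals by blockwise proximal Monte Carlo samplers," *IEEE Trans. Signal Process.*, vol. 71, 2023. arXiv:2203.09142.

[2] A. Cori, N. M. Ferguson, C. Fraser and S. Cauchemez, "A new framework and software to estimate time-varying reproduction numbers during epidemics," *Am. J. Epidemiol.*, vol. 178, 2013.

[3] F. Ascolani, H. Lavenant and G. Zanella, "Entropy contraction of the Gibbs sampler under log-concavity," arXiv:2410.00858, 2024.

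[4] L. Lovász and S. Vempala, "Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization," in *Proc. FOCS*, 2006.

[5] Y. Kook and S. S. Vempala, "Spectral gaps of Hit-and-Run and Coordinate Hit-and-Run," arXiv:2608.16878, 2026.

[6] F. Barthe, D. Cordero-Erausquin, M. Ledoux and B. Maurey, "Correlation and Brascamp–Lieb inequalities for Markov semigroups," *Int. Math. Res. Not.*, 2011.

[7] P. Caputo and J. Salez, "Entropy factorization via curvature," *J. Funct. Anal.*, vol. 291, 111498, 2026.

[8] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and its Applications*, Univ. North Carolina Press, 1969.

[9] K. Murota, H. Saito and R. Weismantel, "Optimality criterion for a class of nonlinear integer programs," *Oper. Res. Lett.*, vol. 32, 2004.

[10] P. Tseng and S. Yun, "Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization," *J. Optim. Theory Appl.*, vol. 140, 2009.

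[11] J. S. Liu and C. Sabatti, "Generalised Gibbs sampler and multigrid Monte Carlo for Bayesian computation," *Biometrika*, vol. 87, 2000.

[12] C. Stanley and T. Windisch, "Heat-bath random walks with Markov bases," *Adv. Appl. Math.*, vol. 92, 2018.

[13] W. R. Gilks and P. Wild, "Adaptive rejection sampling for Gibbs sampling," *Appl. Statist.*, vol. 41, 1992.

[14] S. Bobkov and M. Madiman, "The entropy per coordinate of a random vector is highly constrained under convexity conditions," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[15] W. Gangbo and R. J. McCann, "The geometry of optimal transportation," *Acta Math.*, vol. 177, 1996.

[16] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.
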